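# Most-General Why-Not Explanations, One Answer at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ten Cate, Civili, Sherkhonov and Tan explain the absence of a tuple from a query result by a tuple of concepts that contains the missing tuple and no answer. For the ontology derived from a database instance, they show how to compute a most-general such explanation. This takes polynomial time if the concepts are selection-free or the schema has bounded arity, and exponential time in general.

We give a short, self-contained proof of this result. It rests on the observation that each answer is excluded by a single conjunct. We therefore need neither least upper bounds of sets of constants nor a procedure for eliminating constants from explanations, and one argument covers both concept languages. The proof also shows that one conjunct per answer suffices, and that polynomial time with an NP oracle suffices in the general case. We show that the general case is NP-hard. Finally, the same observation gives a direct proof that the existence of an explanation is NP-complete for finite external ontologies.

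## 1. Introduction and Results

A user who does not find an expected tuple in a query result often wants to know whether it is missing as part of a larger pattern. If chemistry does not appear among the summer courses, it helps to learn that no laboratory course does. Ten Cate, Civili, Sherkhonov and Tan [9] formalized such statements. An *explanation* assigns a concept to each position of the missing tuple, so that the product of the concepts contains that tuple and no answer. The goal is to find an explanation that cannot be generalized further.

The concepts come from an ontology. If the ontology is finite and supplied by the user, one can search through it. The main algorithmic result of [9] concerns the ontology derived from the database instance. Its concepts are arbitrary intersections of nominals and of projections of selections, so there are infinitely many of them. Even so, a most-general explanation can be computed in exponential time, and in polynomial time if selections are disallowed or the schema arity is bounded.

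The argument in [9, Section 5.2] has three layers. First, constants foreign to the instance and the missing tuple are removed from an explanation, one at a time. Second, two lemmas, one for each concept language, construct the least concept containing a given set of constants. Third, an incremental search over these least upper bounds is analyzed for each language.

**A shorter route:** We keep the incremental search and dispense with the first two layers. A tuple lies outside a product of intersections exactly when it lies outside one conjunct in one position. Hence, to decide whether some explanation covers given sets of constants, we can treat the answers independently and look for a single conjunct for each. The search then handles only sets of constants, and it forms an intersection only when it writes its output. Its correctness proof is one paragraph and is the same for both languages.

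This gives the result of [9] with all its bounds (Theorem 5.4). It also gives two further conclusions: the output has at most one nontrivial conjunct per answer, and an NP oracle can replace the exponential running time. With selections and unbounded arity, a polynomial-time algorithm exists if and only if P = NP (Proposition 6.3). For finite external ontologies, the same view turns answers into clauses, which gives the NP-completeness theorem of [9] directly (Theorem 5.1).

The algorithm printed in [9] needs a small repair, because it can overlook the concept ⊤. Section 6 gives an example and proves the repaired algorithm correct. The complexity claims of [9] for this problem are unaffected. We do not treat the schema-level subsumption relation that is also studied there.

**More related work:** Other approaches to missing answers look at changes to the data [4, 2] or at the responsible parts of the query [1]. The closest work to ours is [9], from which we take the framework and the idea of adding constants one at a time. We know of no other proof of its result. The version we consulted outlines the argument without printing the full proofs, and our comparison is with that outline.

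Our ingredients are elementary and have precedents. Viewing a conjunction as a collection of conjuncts that between them eliminate all negative examples is familiar from Haussler's work on concept learning [6]. Finding an extremal set for a monotone property in one pass is standard; see Marques-Silva and Janota [7], and Seiffarth, Horváth and Wrobel [8] for a version that uses closure operators. Shrinking a box onto the points it contains is also standard, for instance in the maximum box problem [5]. Our contribution is to combine these into a proof that needs no closure operator. The only external result we use is the NP-completeness of CNF satisfiability [3].

**Outline:** Sections 2–4 fix the definitions. Section 5 contains the algorithms, and the main proof is in Section 5.2, which does not depend on Section 5.1. Section 6 discusses the original search, the checking problem and the lower bound.

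## 2. Preliminaries

Let $\mathbf{Const}$ be a countably infinite, linearly ordered set of constants, with comparisons computable in polynomial time. The order is assumed dense in [9], but we do not need this. A *schema* $\mathbf S$ consists of relation names with arities, possibly with integrity constraints. An *instance* $I$ assigns to each name $R$ a finite relation $R^I$ over $\mathbf{Const}$, so that the constraints hold. The set of constants occurring in $I$ is $\mathrm{adom}(I)$.

A *why-not instance* is a tuple $(\mathbf S,I,q,\mathit{Ans},\bar a)$, where $q$ is an $m$-ary query, $\mathit{Ans}=q(I)$, and $\bar a=(a_1,\dots,a_m)\notin \mathit{Ans}$. As in [9], $\mathit{Ans}$ is part of the input. Our algorithms never inspect the query or the constraints. We write $N$ for the size of the input.

## 3. Why-Not Explanations

An *ontology* consists of a set of concepts, a pre-order $\sqsubseteq$ on this set, and an *extension* $C^I\subseteq\mathbf{Const}$ for each concept $C$ and instance $I$. We assume that the given instance is *consistent* with the ontology, meaning that $C\sqsubseteq C'$ implies $C^I\subseteq C'^I$.

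**Definition 3.1 (Explanation [9]).** A tuple of concepts $E=(C_1,\dots,C_m)$ is an *explanation* if

- $a_i\in C_i^I$ for every $i$, and
- for every $\bar t\in \mathit{Ans}$ there is an $i$ with $t_i\notin C_i^I$.

The second condition says that $C_1^I\times\dots\times C_m^I$ is disjoint from $\mathit{Ans}$.

**Definition 3.2 (Most-general explanation [9]).** Write $E\le E'$ if $C_i\sqsubseteq C_i'$ for all $i$. Write $E<E'$ if, in addition, $E'\not\le E$. An explanation $E$ is *most general* if there is no explanation $E'$ with $E<E'$.

## 4. Obtaining Ontologies

**External ontologies.** A *finite external ontology* is part of the input. It is given by its list of concepts $\mathcal C$, the relation $\sqsubseteq$, and a polynomial-time test for $c\in C^I$.

**Ontologies derived from an instance.** Here the concepts are built from the schema.

**Definition 4.1 (The language $L_{\mathbf S}$ [9]).** A *basic concept* has one of the forms
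$$\top,\qquad \{c\},\qquad \pi_A(R),\qquad \pi_A(\sigma_\theta(R)).$$
Here $c$ is a constant, $A$ is an attribute of $R$, and $\theta$ is a finite conjunction of comparisons $B\ \mathtt{op}\ c'$, where $B$ is an attribute of $R$, $c'\in\mathbf{Const}$ and $\mathtt{op}\in\{=,<,>,\le,\ge\}$. A concept of $L_{\mathbf S}$ is a finite intersection $D_1\sqcap\dots\sqcap D_k$ of basic concepts, its *conjuncts*. The empty intersection is $\top$. In *selection-free* $L_{\mathbf S}$, the fourth form is not allowed.

The extension of $\top$ is $\mathbf{Const}$, and that of the *nominal* $\{c\}$ is $\{c\}$. Projection, selection and intersection are evaluated on $I$ as usual. For either language, the ontology $\mathcal O_I$ consists of all its concepts, with $C\sqsubseteq C'$ if and only if $C^I\subseteq C'^I$.

**Example 4.2.** Let Lab contain bio and chem, and let Offered contain (art, spring), (art, summer) and (chem, spring). The query returns Offered, and the missing tuple is (chem, summer). Then $(\pi_1(\text{Lab}),\{\text{summer}\})$ is an explanation. The conjunct $\pi_1(\text{Lab})$ excludes the first two answers, and the conjunct $\{\text{summer}\}$ excludes the third. □

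## 5. Algorithms for Computing Most-General Explanations

### 5.1 External ontology

With a finite external ontology, we choose one concept per position, and each answer imposes a disjunction on these choices. This is a satisfiability problem.

**Theorem 5.1 (cf. [9, Section 5.1]).** *For finite external ontologies, the following hold.*

1. *Whether a given tuple is a most-general explanation is decidable in polynomial time.*
2. *All most-general explanations can be listed in time $|\mathcal C|^m N^{O(1)}$, which is polynomial for fixed $m$.*
3. *The existence of an explanation is NP-complete, even for binary relations and two concepts.*

*Proof.* The conditions of Definition 3.1 can be checked in polynomial time, which gives membership in NP.

Suppose that $E<E'$ are explanations, and choose $i$ with $C_i'\not\sqsubseteq C_i$. Replacing only $C_i$ by $C_i'$ gives a tuple $E''$ with $E<E''\le E'$. By consistency, $E''$ is an explanation. So for (1) it suffices to try the at most $m|\mathcal C|$ replacements of a single concept. Applying this test to every tuple gives (2).

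For hardness, take a CNF formula over $x_1,\dots,x_m$ in which no clause is empty or contains complementary literals. Use constants $0,+,-$ and two incomparable concepts: True with extension $\{0,-\}$, and False with extension $\{0,+\}$. Encode clause $j$ by the tuple $\bar t^{\,j}$ whose $i$th entry is $+$ if the clause contains $x_i$, is $-$ if it contains $\neg x_i$, and is $0$ otherwise. Let $I$ consist of the facts $R_i(e_j,t^j_i)$, for distinct new constants $e_j$, and let
$$q(y_1,\dots,y_m)=\exists z\ \textstyle\bigwedge_i R_i(z,y_i).$$
The answers are exactly the tuples $\bar t^{\,j}$, and $\bar a=(0,\dots,0)$ is missing. A tuple of concepts is a truth assignment. It always contains $\bar a$, and it excludes $\bar t^{\,j}$ exactly when it satisfies clause $j$. □

### 5.2 Ontologies from an instance

In $\mathcal O_I$ the choices made for different answers never conflict, since they can be intersected. Fix either of the two languages. All concepts below belong to that language.

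Choose a constant $*$ that occurs in neither $I$ nor $\bar a$, and put
$$K=\mathrm{adom}(I)\cup\{a_1,\dots,a_m,*\}.$$
If a concept contains $a_i$, then each of its conjuncts is $\top$, $\{a_i\}$ or a projection. Hence
$$a_i\in C^I\quad\Longrightarrow\quad C^I=\mathbf{Const}\ \text{ or }\ C^I\subseteq K\setminus\{*\}.\tag{†}$$

We consider tuples $X=(X_1,\dots,X_m)$ of sets with $a_i\in X_i\subseteq K$. A tuple of concepts $(C_1,\dots,C_m)$ *covers* $X$ if $X_i\subseteq C_i^I$ for all $i$.

**Definition 5.2 (Separator).** A *separator* of an answer $\bar t$ from $X$ is a pair $(i,D)$, where $D$ is a basic concept with $X_i\subseteq D^I$ and $t_i\notin D^I$. We call $X$ *separable* if every answer has a separator from $X$.

**Lemma 5.3.** *Some explanation covers $X$ if and only if $X$ is separable. In that case, choose one separator for each answer, and let $C_i$ be the intersection of the concepts chosen at position $i$. Then $(C_1,\dots,C_m)$ is an explanation covering $X$.*

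*Proof.* Let $(C_1',\dots,C_m')$ be an explanation covering $X$, and let $\bar t$ be an answer. Some $C_i'$ omits $t_i$, so one of its conjuncts $D$ omits $t_i$. Since $X_i\subseteq C_i'^I\subseteq D^I$, the pair $(i,D)$ is a separator.

Conversely, the tuple in the statement covers $X$, so it contains $\bar a$. Each answer is excluded by its own separator. □

The algorithm enlarges $X$ for as long as it stays separable.

> **Algorithm 1: Separator Search**
>
> **Input:** a why-not instance.
> **Output:** a most-general explanation with respect to $\mathcal O_I$.
>
> 1. Let $X=(\{a_1\},\dots,\{a_m\})$.
> 2. For each position $i$ and each $b\in K$, add $b$ to $X_i$ if the resulting tuple is separable.
> 3. Choose a separator from $X$ for each answer, and return the explanation of Lemma 5.3.

**Theorem 5.4 (Correctness and running time).** *For both $L_{\mathbf S}$ and selection-free $L_{\mathbf S}$, Algorithm 1 returns a most-general explanation with respect to $\mathcal O_I$. The output has at most $|\mathit{Ans}|$ conjuncts other than $\top$. The algorithm runs*

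1. *in polynomial time for selection-free $L_{\mathbf S}$;*
2. *in time $N^{O(r)}$ for $L_{\mathbf S}$, if the nonempty relations have arity at most $r\geq 1$, and hence in polynomial time for bounded arity and exponential time in general;*
3. *in polynomial time with an NP oracle for $L_{\mathbf S}$, whatever the arity.*

*Proof.* **Correctness.** The initial $X$ is separable: each answer $\bar t$ differs from $\bar a$ in some position $i$, and then $(i,\{a_i\})$ is a separator. Step 2 preserves separability. So the output $E=(C_1,\dots,C_m)$ is an explanation covering the final $X$, and it has one conjunct per answer. Suppose that $E<E'$ for an explanation $E'$, and choose $i$ with $C_i^I\subsetneq C_i'^I$. By (†), some $b\in K$ lies in $C_i'^I\setminus C_i^I$: take $b=*$ if $C_i'^I=\mathbf{Const}$, and any element of the difference otherwise. The sets in $X$ only grow, so $E'$ covers the tuple that was tested when $b$ was tried at position $i$. By Lemma 5.3, that tuple was separable. Hence $b$ was added, and $b\in X_i\subseteq C_i^I$, a contradiction.

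**Running time.** The algorithm searches for a separator at most $(m|K|+1)\,|\mathit{Ans}|$ times. In a separator $(i,D)$, the concept $D$ is $\{a_i\}$ or a projection with nonempty extension. Without selections, this leaves $\{a_i\}$ and one candidate for each column of a nonempty relation. Trying them all gives (1).

Now let $\theta$ select a nonempty set $T\subseteq R^I$. For each attribute $B$, let $\ell_B$ and $u_B$ be its least and greatest values in $T$. The *box*
$$\textstyle\bigwedge_B\ (B\ge \ell_B\ \wedge\ B\le u_B)$$
also selects exactly $T$. It holds on $T$, and it implies $\theta$, because a comparison that holds at $\ell_B$ and at $u_B$ holds between them. So it suffices to take as further candidates the projections of boxes with endpoints in $\mathrm{adom}(I)$. There are at most $|\mathrm{adom}(I)|^{2r}$ such boxes per relation. Trying all candidates gives (2), and we may take $r\le N$.

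Finally, each candidate has a description of polynomial length and can be tested in polynomial time. An NP oracle can therefore decide whether a separator exists and find one bit by bit. This gives (3). □

**Example 5.5.** Run the selection-free algorithm on Example 4.2, starting from $(\{\text{chem}\},\{\text{summer}\})$. In position 1 it accepts bio, using the separators described in that example. Any other new constant there leaves (art, summer) without a separator. Any new constant in position 2 leaves (chem, spring) without one. The explanation of Example 4.2 is thus most general in this language. □

## 6. Variations

None of the following is needed for Theorem 5.4.

**The original search.** The Incremental Search Algorithm of [9] maintains the tuple $(\mathsf{lub}(X_1),\dots,\mathsf{lub}(X_m))$, where $\mathsf{lub}(Y)$ is a least concept containing $Y$. It starts from $X_i=\{a_i\}$. For each position $i$, it tries the constants of $\mathrm{adom}(I)$ outside $\mathsf{lub}(X_i)$, and it keeps a constant if the new tuple of least upper bounds avoids $\mathit{Ans}$.

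Trying only $\mathrm{adom}(I)$ is not quite enough. Let $I=\{R(d,d)\}$, $q(x,y)=R(x,y)$ and $\bar a=(c,d)$, with $c\ne d$. The search rejects $d$ in position 1 and has nothing to try in position 2. It returns a tuple equivalent to $(\{c\},\{d\})$, although $(\{c\},\top)$ is a strictly more general explanation.

**Proposition 6.1.** *If the Incremental Search Algorithm tries the constants of $K$ instead of those of $\mathrm{adom}(I)$, then it returns a most-general explanation for either language, within bounds (1) and (2) of Theorem 5.4.*

*Proof.* Every basic concept containing $a_i$ is $\top$ or has the same extension as one of the candidates listed in the proof of Theorem 5.4. So the intersection of all candidates containing $X_i$ is a least concept containing $X_i$, and it is computable within the stated bounds.

The maintained tuple is always an explanation, and it only becomes more general. Suppose that an explanation $E'$ is strictly more general than the output $E$, and choose $i$ and $b\in K\cap(C_i'^I\setminus C_i^I)$ by (†), as before. Since $b\notin C_i^I$, it was tried at position $i$. The tuple tested at that point was at most $E'$, so it avoided $\mathit{Ans}$. Thus $b$ was kept, a contradiction. □

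**Checking an explanation.** The separability test also recognizes most-general explanations.

**Proposition 6.2.** *Let $E$ be an explanation with respect to $\mathcal O_I$, and put $X_i=C_i^I\cap K$. Then $E$ is most general if and only if no tuple obtained by adding one new constant of $K$ to one $X_i$ is separable. This can be checked within the bounds of Theorem 5.4.*

*Proof.* Suppose that $E<E'$ for an explanation $E'$, and choose $i$ and $b$ as before. Then $E'$ covers $X$ with $b$ added to $X_i$, so this tuple is separable.

Conversely, a separable enlargement of $X$ is covered by an explanation $E'$. For each $j$, (†) shows that either $C_j^I=X_j$, or $*\in X_j$ and hence $C_j'^I=\mathbf{Const}$. In both cases $C_j^I\subseteq C_j'^I$, and the inclusion is strict at the enlarged position. □

**Selections of unbounded arity.** The only expensive step of Algorithm 1 is the search for a separator. We show that no other algorithm avoids this cost.

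**Proposition 6.3.** *For $L_{\mathbf S}$ with unbounded schema arity, computing a most-general explanation with respect to $\mathcal O_I$ is NP-hard, even for a unary query with one answer. The problem is therefore solvable in polynomial time if and only if P = NP.*

*Proof.* Take a CNF formula with $k\ge1$ clauses, and name $k+4$ constants in increasing order as $0<1<a<f<c_1<\dots<c_k$. The relation $R$ has an attribute *name*, and one attribute for each literal $x$ or $\neg x$ over the variables of the formula. Write $\chi(L)$ for the 0/1 vector of a set $L$ of literals. The tuples of $R$ are

- $(a,\chi(\emptyset))$;
- $(c_j,\chi(\{\lambda\}))$ for each literal $\lambda$ of clause $j$;
- $(f,\chi(\{x,\neg x\}))$ for each variable $x$.

Add a unary relation $F=\{f\}$, let $q(y)=F(y)$, and let the missing tuple be $a$. Put $Y=\{a,c_1,\dots,c_k\}$. Every explanation has a conjunct that contains $a$ and omits $f$. This conjunct is $\{a\}$ or a projection of a selection of $R$ onto *name*. So every explanation has its extension inside $Y$.

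We claim that $Y$ is separable if and only if the formula is satisfiable. Given a satisfying assignment, select the tuples that have $0$ at every false literal. Their names form exactly $Y$.

Conversely, suppose that $\pi_{\mathit{name}}(\sigma_\theta(R))$ contains $Y$ and omits $f$. The comparisons on *name* hold at $a$ and $c_1$, hence at $f$. The comparisons on literal attributes hold at $0$, because the tuple of $a$ is selected. Call a literal *allowed* if all comparisons on its attribute hold at $1$. Each clause has an allowed literal, since each $c_j$ is selected. No variable has both of its literals allowed, since $f$ is not selected. Making the allowed literals true therefore satisfies the formula.

By Lemma 5.3, a most-general explanation has extension $Y$ exactly when the formula is satisfiable, and this extension can be evaluated in polynomial time. The last assertion follows from Theorem 5.4(3). □

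## 7. Conclusion

An explanation over the instance-derived ontology is certified by one conjunct per answer, and these conjuncts can be chosen independently. Together with a single pass over the constants, this proves the main algorithmic result of [9] for both concept languages. It also places the whole difficulty in finding one separator, which is easy without selections or with bounded arity, and NP-hard in general.

Our maximality argument uses the fact that subsumption in $\mathcal O_I$ is inclusion of extensions on the given instance. We leave open whether an equally short argument exists when subsumption must hold on every instance of the schema.

## References

[1] A. Chapman and H. V. Jagadish. Why not? In *SIGMOD*, 2009.

[2] D. Calvanese, M. Ortiz, M. Šimkus, and G. Stefanoni. Reasoning about explanations for negative query answers in DL-Lite. *Journal of Artificial Intelligence Research*, 48:635–669, 2013.

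[3] S. A. Cook. The complexity of theorem-proving procedures. In *STOC*, 1971.

[4] J. Comer and V. Tannen. The complexity of finding missing answer repairs. arXiv:2601.06764, 2026.

[5] J. Eckstein, P. L. Hammer, Y. Liu, M. Nediak, and B. Simeone. The maximum box problem and its application to data analysis. *Computational Optimization and Applications*, 23, 2002.

[6] D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36(2):177–221, 1988.

[7] J. Marques-Silva and M. Janota. Computing minimal sets on propositional formulae I: Problems & reductions. arXiv:1402.3011, 2014.

[8] F. Seiffarth, T. Horváth, and S. Wrobel. Maximal closed set and half-space separations in finite closure systems. arXiv:2001.04417, 2020.

[9] B. ten Cate, C. Civili, E. Sherkhonov, and W.-C. Tan. High-level why-not explanations using ontologies. In *PODS*, 2015. arXiv:1412.2332.
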